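\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Shat}{\widehat{S}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\CZ}{C_{\mathrm{Z}}}
\newcommand{\tc}{\theta_{\mathrm{crit}}}
\newcommand{\topt}{\theta_{\mathrm{opt}}}

\begin{document}

\title{Noisy Non-Adaptive Group Testing:\\ A Short Proof of the Z and Reverse Z-Channel Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In noisy group testing, a few defective items must be found in a large population from unreliable tests on pools of items. Scarlett and Johnson gave achievable rates and algorithm-independent converses for Bernoulli designs under reverse Z-channel and Z-channel noise. We give a short, self-contained proof of both of their theorems. The converses follow from one counting inequality: a decoder fails once the outcomes are explained well enough by a set with one item too many or one item too few. No rival set of the correct size has to be constructed. The achievability parts use only first moments and the binomial generating function, and under reverse Z-channel noise a single explicit threshold covers every sparsity level. The argument also removes the assumption, made in the original converses, that the noise level is below one half.
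\end{abstract}

\begin{IEEEkeywords}
Group testing, definite defectives, Z-channel, strong converse, change of measure
\end{IEEEkeywords}

\section{Introduction}

Group testing asks for the defective members of a large population, given tests that report whether a pool contains at least one of them. The subject goes back to Dorfman \cite{Dor}, and its information-theoretic side is surveyed in \cite{AJS}. For one-sided noise and Bernoulli designs, Scarlett and Johnson \cite{SJ} proved that simple decoders meet an algorithm-independent converse over a range of sparsity levels. This paper reproves their two main results, \cite[Thms.~1 and~2]{SJ}, by a shorter route. No result from the group testing literature is assumed.

\subsection{Noisy Group Testing}

There are $p$ items, and the defective set $S$ is uniform among the subsets of size $k$. We let $p\to\infty$ with $k\asymp p^\theta$ for a fixed $\theta\in(0,1)$. The $n$ tests are the rows of a matrix $\Xv\in\{0,1\}^{n\times p}$ with independent Bernoulli$(q)$ entries, where $q=\nu/k$ and $\nu>0$ is fixed. The noiseless outcome of a test is $1$ (positive) if it contains a defective, and $0$ (negative) otherwise. The observed vector $\Yv$ results from one of two noise models, applied independently to each test, with $\rho\in(0,1)$:
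\begin{itemize}
\item \emph{Reverse Z-channel (RZ).} A $0$ becomes a $1$ with probability $\rho$, and a $1$ is never changed.
\item \emph{Z-channel.} A $1$ becomes a $0$ with probability $\rho$, and a $0$ is never changed.
\end{itemize}
Both channels have capacity $\CZ(\rho)=\log_2\big(1+(1-\rho)\rho^{\rho/(1-\rho)}\big)$. Logarithms without a subscript are natural.

A decoder knows $k$ and $\rho$, and maps $(\Xv,\Yv)$ to an estimate $\Shat$. Its error probability is $\pe=\PP[\Shat\ne S]$, and the rate is $R=\frac1n\log_2\binom pk$. The decoder \emph{achieves} $R_0$ if $\pe\to0$ whenever $\limsup R<R_0$.

\subsection{Related Work}

The decoder used below is the noisy definite defectives (DD) algorithm of \cite{SJ}, which builds on noiseless DD \cite{ABJ} and on COMP \cite{Chan}. Later work analyzed noisy DD for constant column weights \cite{GJLR}, and found exact thresholds for symmetric noise \cite{CS} and for constant column designs with general binary noise \cite{CO}. As in \cite{SJ}, the converses in \cite{CS,CO} exhibit a competing set of size $k$ that is at least as likely as $S$.

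Our converse draws on the following earlier ideas.
\begin{itemize}
\item Inequality \eqref{eq:count} below is the Verd\'u--Han lemma \cite{VH} with an arbitrary auxiliary measure, as in \cite{HN}. Bounds of this type were applied to group testing in \cite{Joh,SC}. With a product measure they give the capacity bound of \cite{BJA}.
\item Aldridge's noiseless converse \cite{Ald} uses consistent sets that are larger and smaller than $S$, and needs one of each. Scarlett \cite{Sca} changes measure between defective sets of sizes $k$ and $k-1$ in the noisy adaptive setting.
\item Deciding the status of one item when all others are known is the viewpoint behind local stability in \cite{CO} and the genie estimator in \cite{HKSZ}.
\end{itemize}
The step that we have not seen elsewhere is to take the auxiliary measure to be the sum of the outcome distributions of all sets of size $k+1$, or of all sets of size $k-1$.

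\section{Summary of Main Results}

\subsection{Highlights}

The proof differs from that of \cite{SJ} in three ways.
\begin{itemize}
\item \emph{Each converse needs one item.} The argument of \cite{SJ} finds a defective and a non-defective with matched test counts, and swaps them. By Lemma~\ref{lem:count}, one non-defective suffices under RZ noise, and one defective suffices under Z noise. Negative association and the estimate on ratios of binomial tails are no longer needed.
\item \emph{The RZ threshold is explicit.} We use the number $m$ for which $p\rho^m=k$. The two kinds of decoding error then obey the same bound, and the converse takes effect at the same $m$. This replaces a two-parameter optimization and a separate analysis of COMP.
\item \emph{One generating function links the two decoding steps.} Lemma~\ref{lem:second} serves both channels. It replaces the multinomial conditioning and the concentration of the number of negative tests.
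\end{itemize}

\subsection{Preliminaries}

{\bf Notation.} A decoder can ignore tests, so it is enough to treat
\begin{equation}\label{eq:scale}
n\sim\frac{c\,k\log p}{\nu e^{-\nu}},\qquad\text{for which}\qquad R\to\frac{(1-\theta)\nu e^{-\nu}}{c\log2},
\end{equation}
with $c>0$ fixed. For the same reason, a converse need only be proved for $c$ just below the claimed threshold. When analyzing the design and the noise we condition on $S$, whose value is immaterial by symmetry.

A test is \emph{private} to item $j$ if it contains $j$ and no defective other than $j$. This has probability $q(1-q)^{k-1}$ if $j\in S$, and $q(1-q)^k$ otherwise. In either case, the number $M_j$ of tests private to $j$ is binomial with mean $(c+o(1))\log p$. For any binomial variable $B$, the inequality $1+x\le e^x$ gives
\begin{equation}\label{eq:gf}
\EE[v^B]\le\exp\big((v-1)\EE[B]\big),\qquad v\ge0,
\end{equation}
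with the convention $0^0=1$.

\smallskip
{\bf A counting bound.} Given $\Xv$ and a set $T$ of any size, let $P_T(\yv)$ be the probability of observing $\yv$ when the defective set is $T$.

\begin{lem}\label{lem:count}
Fix a test matrix and a decoder. For every function $Q:\{0,1\}^n\to[0,\infty)$ that does not depend on $S$,
\begin{equation}\label{eq:count}
\PP\big[\Shat=S\text{ and }P_S(\Yv)\le Q(\Yv)\big]\le\binom pk^{-1}\sum_{\yv}Q(\yv).
\end{equation}
In particular, for every $\tau>0$,
\begin{align}
\PP\big[\Shat=S\text{ and }P_S(\Yv)\le\tau P_{S\cup\{j\}}(\Yv)\text{ for some }j\notin S\big]&\le\frac{\tau p}{k},\label{eq:add}\\
\PP\big[\Shat=S\text{ and }P_S(\Yv)\le P_{S\setminus\{i\}}(\Yv)\text{ for some }i\in S\big]&\le\frac{k}{p-k+1}.\label{eq:del}
\end{align}
\end{lem}

\begin{proof}
Condition on any randomness in the decoder. A pair $(S,\yv)$ has probability $P_S(\yv)/\binom pk$. For each $\yv$, only $S=\Shat(\yv)$ can contribute to the left side of \eqref{eq:count}, and it contributes at most $Q(\yv)/\binom pk$.

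For \eqref{eq:add}, take $Q=\tau\sum_{|T|=k+1}P_T$, whose total mass is $\tau\binom p{k+1}$. For \eqref{eq:del}, take $Q=\sum_{|T|=k-1}P_T$, whose total mass is $\binom p{k-1}$.
\end{proof}

The bounds \eqref{eq:add} and \eqref{eq:del} remain valid after averaging over $\Xv$. The lemma also implies that $\pe\to1$ when $\liminf R>\CZ(\rho)$; the standard deduction is given in Appendix~\ref{app:cap}.

\smallskip
{\bf The decoder.} The following algorithm has thresholds $u,m\ge0$ and runs in time $O(np)$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Noisy DD \cite{SJ}:}
\begin{enumerate}
\item Let $\PD$ be the set of items that lie in at most $u$ negative tests.
\item Let $N_j$ count the positive tests containing $j$ and no other member of $\PD$. Output $\Shat=\{j\in\PD:N_j>m\}$.
\end{enumerate}}}
\medskip

Let $\Ec$ be the event that $S\subseteq\PD$ and $|\PD\setminus S|\le k/\log p$. Put $w=1$ for RZ noise and $w=1-\rho$ for Z noise.

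\begin{lem}\label{lem:second}
For $i\in S$ and fixed $z\in[0,1]$, we have $\EE[z^{N_i}\one_{\Ec}]\le p^{-(1-z)wc+o(1)}$.
\end{lem}

\begin{proof}
Expose the defective columns of $\Xv$, the outcomes $\Yv$, and the rows of the negative tests. This determines $\PD$, whether $\Ec$ holds, and the positive tests private to $i$. Let $M_i^+$ be the number of these tests. Since $\Yv$ depends only on the defective columns and the noise, the unexposed entries are still independent Bernoulli$(q)$.

On $\Ec$, each of the $M_i^+$ tests independently avoids $\PD\setminus S$ with probability $(1-q)^{|\PD\setminus S|}\ge1-\nu/\log p$, and $N_i$ counts those that do. Therefore
\[
\EE[z^{N_i}\one_{\Ec}]\le\EE\Big[\big(1-(1-z)(1-\nu/\log p)\big)^{M_i^+}\Big].
\]
The variable $M_i^+$ is binomial with mean $(wc+o(1))\log p$, so \eqref{eq:gf} completes the proof.
\end{proof}

\subsection{Reverse Z-Channel}

Write $W_0\ge-1$ and $W_{-1}\le-1$ for the real branches of the inverse of $x\mapsto xe^x$. Following \cite{SJ}, let
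\[
\kappa=-W_{-1}\big(-e^{-1}\rho^{\theta/(1-\theta)}\big),\qquad
\tc=1+\frac{\rho\log\rho}{1-\rho},\qquad
\topt=\frac{t}{t+\log\rho},
\]
where $t=1+\log\frac{-\log\rho}{1-\rho}+\frac{\log\rho}{1-\rho}$.

\begin{thm}[Reverse Z-channel]\label{thm:RZ}
Let $\rho,\theta\in(0,1)$.
\begin{enumerate}
\item {\bf [Achievability]} With $\nu=1$, noisy DD achieves
\[
\underline R^{\mathrm{RZ}}=\frac1{e\log2}\times
\begin{cases}
1-\rho,&\theta\le\topt,\\
(-\log\rho)/\kappa,&\topt\le\theta\le\tc,\\
(1-\theta)(1-\rho),&\theta\ge\tc.
\end{cases}
\]
\item {\bf [Converse]} For every $\nu>0$ and every decoder, $\pe\to1$ if $\liminf R$ exceeds
\[
\overline R^{\mathrm{RZ}}=
\begin{cases}
\min\Big\{\CZ(\rho),\dfrac{-\log\rho}{\kappa e\log2}\Big\},&\theta\le\tc,\\[2ex]
\dfrac{(1-\theta)(1-\rho)}{e\log2},&\theta\ge\tc.
\end{cases}
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:RZ}.

\subsection{Z-Channel}

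Let $s=(1-\rho)e^{-\nu}/\rho$, $L=\log(1+s)$ and $\alpha^*(1/2)=\rho s/L$. For $\theta\ne\frac12$, let
\[
r=\frac{\theta}{2\theta-1},\qquad
\lambda=W\Big(-\frac{1+rs}{e(1+s)^r}\Big),\qquad
\alpha^*(\theta)=\rho\,e^{1+\lambda}(1+s)^r,
\]
where $W=W_0$ if $\theta<\frac12$ and $W=W_{-1}$ if $\theta>\frac12$. Whenever $\lambda\neq0$ we have $\alpha^*(\theta)=-\rho(1+rs)/\lambda$, which is the form used in \cite{SJ}. Define
\begin{equation}\label{eq:h}
h=\begin{cases}
r\Big(\dfrac{\alpha^*(\theta)}{\alpha^*(1/2)}-1\Big),&\theta\ne\frac12,\\[2ex]
\dfrac1L\log\dfrac sL-\dfrac1L+\dfrac1s,&\theta=\frac12.
\end{cases}
\end{equation}

\begin{thm}[Z-channel]\label{thm:Z}
Let $\rho,\theta\in(0,1)$ and $\nu>0$.
\begin{enumerate}
\item {\bf [Achievability]} Noisy DD achieves
\[
\underline R^{\mathrm Z}=\frac{(1-\theta)(1-\rho)\nu e^{-\nu}}{\theta\log2}\min\{h,1\}.
\]
\item {\bf [Converse]} For every decoder, $\pe\to1$ if $\liminf R$ exceeds
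\[
\overline R^{\mathrm Z}=\min\Big\{\CZ(\rho),\frac{(1-\theta)(1-\rho)}{\theta e\log2}\Big\}.
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:Z}.

\begin{rem}
The rates in both theorems are those of \cite{SJ}. The converses there assume $\rho<\frac12$.
\end{rem}

\subsection{Comparison of the Channels}

Under RZ noise, adding an item to $S$ can raise the likelihood, because the new item may account for some false positives. Removing an item never raises it. Under Z noise the roles are exchanged. This is why Theorem~\ref{thm:RZ} uses \eqref{eq:add} and Theorem~\ref{thm:Z} uses \eqref{eq:del}.

\section{Proof of Theorem \ref{thm:RZ} (Reverse Z-Channel)}\label{sec:RZ}

Let $b=(1-\theta)/\log(1/\rho)$, and define $m$ by
\[
p\rho^m=k,\qquad\text{so that}\qquad m=b\log p+O(1).
\]
Both halves of the proof use the constants
\[
(z,c_*)=\begin{cases}
\big(1/\kappa,\;b\kappa\big),&\theta\le\tc,\\
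\big(\rho,\;1/(1-\rho)\big),&\theta\ge\tc.
\end{cases}
\]
Substitution, carried out in Appendix~\ref{app:RZ}, shows that
\begin{equation}\label{eq:const}
\rho\le z<1,\qquad zc_*\ge b,\qquad
(1-z)c_*=\theta+b\log\frac1z=1+zc_*\log\frac\rho z.
\end{equation}

\subsection{Achievability via Noisy DD}

Run the decoder with $u=0$ and the above $m$, and suppose that
\begin{equation}\label{eq:RZcond}
c>\max\Big\{\frac{1-\theta}{1-\rho},\;c_*\Big\}.
\end{equation}

{\bf First step.} No defective lies in a negative test, so $S\subseteq\PD$. A non-defective $j$ belongs to $\PD$ exactly when all of its private tests are flipped, which has probability $\rho^{M_j}$ given $\Xv$. By \eqref{eq:gf} and \eqref{eq:RZcond},
\[
\EE|\PD\setminus S|\le p\,\EE[\rho^{M_j}]\le p^{1-(1-\rho)c+o(1)}=o(k/\log p).
\]
Markov's inequality gives $\PP[\Ec]\to1$.

{\bf Second step.} Since $S\subseteq\PD$, every test counted by $N_j$ is private to $j$, so $N_j\le M_j$. Take $j\notin S$ and $i\in S$. The union bound and $\rho\le z<1$ give
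\begin{align*}
\PP[\Shat\not\subseteq S]&\le p\,\EE\big[\rho^{M_j}\one\{M_j>m\}\big]\le p(\rho/z)^m\,\EE[z^{M_j}]=kz^{-m}\,\EE[z^{M_j}],\\
\PP[\Ec\text{ and }S\not\subseteq\Shat]&\le k\,\PP[\Ec\text{ and }N_i\le m]\le kz^{-m}\,\EE[z^{N_i}\one_{\Ec}].
\end{align*}
By \eqref{eq:const}, $kz^{-m}=p^{(1-z)c_*+o(1)}$. By \eqref{eq:gf} and Lemma~\ref{lem:second}, the final expectation in each line is at most $p^{-(1-z)c+o(1)}$. Since $c>c_*$, both probabilities vanish, and so $\pe\to0$.

The maximum in \eqref{eq:RZcond} equals $\frac{1-\theta}{1-\rho}$, $b\kappa$ and $\frac1{1-\rho}$ on the three ranges of $\theta$ in the theorem (Appendix~\ref{app:RZ}). Substituting into \eqref{eq:scale} with $\nu=1$ gives $\underline R^{\mathrm{RZ}}$.

\subsection{Algorithm-Independent Converse}

We show that $\pe\to1$ when $c<c_*$. Put $\beta=zc_*$; we may assume $\beta<c<c_*$. Let $\ell=\lceil\beta\log p+\sqrt{\log p}\,\rceil$. Since $\beta\ge b$, we have $\ell-m\to\infty$. Call a non-defective an \emph{impostor} if it has exactly $\ell$ private tests and all of them are positive.

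{\bf One impostor defeats the decoder.} Adding an impostor $j$ to $S$ raises the probability of each of these $\ell$ outcomes from $\rho$ to $1$, and affects no other test. Thus $P_S(\Yv)=\rho^\ell P_{S\cup\{j\}}(\Yv)$, and \eqref{eq:add} gives
\[
\PP[\Shat=S\text{ and an impostor exists}]\le\rho^\ell p/k=\rho^{\ell-m}\to0.
\]

{\bf An impostor exists.} Expose the defective columns and $\Yv$. Let $n_0$ be the number of tests with no defective, and let $n_1$ be the number of those that are positive. Both are binomial, so with probability tending to one, $qn_0=(c+o(1))\log p$ and $qn_1=(\rho c+o(1))\log p$. Fix such values. The non-defectives are then impostors independently, each with probability
\[
\pi=\binom{n_1}{\ell}q^\ell(1-q)^{n_0-\ell}=\Big(\frac{eqn_1}{\ell}\Big)^{\ell}p^{-c+o(1)},
\]
by Stirling's formula and $\ell=o(n_1)$. Hence
\[
(p-k)\pi=p^{f(c)+o(1)},\qquad\text{where}\quad f(c)=1-c+\beta\log\frac{e\rho c}{\beta}.
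\]
By \eqref{eq:const}, $f(c_*)=1-(1-z)c_*+zc_*\log(\rho/z)=0$. Also $f'(c)=\beta/c-1<0$ for $c>\beta$, so $f>0$ on $(\beta,c_*)$. The probability that there is no impostor is therefore $(1-\pi)^{p-k}\le e^{-(p-k)\pi}\to0$.

It follows that $\pe\to1$. Substituting $c_*$ into \eqref{eq:scale}, using $\nu e^{-\nu}\le1/e$, and including the capacity bound gives $\overline R^{\mathrm{RZ}}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:Z} (Z-Channel)}\label{sec:Z}

\subsection{Achievability via Noisy DD}

Write $D_\gamma(x)=x\log(x/\gamma)-x+\gamma$. On $[1,1+s]$, the function $D_1$ increases from zero and $D_{1+s}$ decreases to zero. Hence there is a unique $x\in(1,1+s)$ with
\begin{equation}\label{eq:cross}
\frac{D_1(x)}{\theta}=\frac{D_{1+s}(x)}{1-\theta}.
\end{equation}
Appendix~\ref{app:Z} checks that $D_1(x)=sh$. Let $\Delta=\rho nq$, so that $s\Delta\sim(1-\rho)c\log p$. Run the decoder with $u=x\Delta$ and $m=0$, and suppose that
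\begin{equation}\label{eq:Zcond}
(1-\rho)\,c\,\min\{h,1\}>\theta.
\end{equation}

{\bf First step.} The number $B_j$ of negative tests containing $j$ is binomial. Its mean is $\Delta$ if $j\in S$, and $nq\big(\rho+(1-\rho)(1-q)^k\big)\sim(1+s)\Delta$ otherwise. Apply Markov's inequality to $v^{B_j}$ and use \eqref{eq:gf}, with $v=x>1$ for defectives and $v=x/(1+s)<1$ for non-defectives. This gives
\[
\EE|S\setminus\PD|\le ke^{-\Delta D_1(x)},\qquad
\EE|\PD\setminus S|\le pe^{-\Delta(D_{1+s}(x)+o(1))}.
\]
The ratio $\Delta D_1(x)/\log p$ tends to $(1-\rho)ch>\theta$. By \eqref{eq:cross}, $\Delta D_{1+s}(x)/\log p$ then tends to a limit greater than $1-\theta$. The two expectations are thus $o(1)$ and $o(k/\log p)$ respectively, and $\PP[\Ec]\to1$.

{\bf Second step.} On $\Ec$, every positive test contains a defective member of $\PD$, so no non-defective is output. Lemma~\ref{lem:second} with $z=0$ and the union bound give
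\[
\PP[\Ec\text{ and }S\not\subseteq\Shat]\le p^{\theta-(1-\rho)c+o(1)}\to0.
\]
Hence $\pe\to0$ under \eqref{eq:Zcond}, and \eqref{eq:scale} turns this condition into the rate $\underline R^{\mathrm Z}$.

\subsection{Algorithm-Independent Converse}

Suppose that $(1-\rho)c<\theta$. Call a defective \emph{hidden} if none of its private tests is positive. This is the noisy analog of the masking event in \cite{ABJ,Ald}.

{\bf One hidden item defeats the decoder.} Removing a hidden item $i$ from $S$ raises the probability of the outcome of each of its private tests from $\rho$ to $1$, and affects no other test. Thus $P_S(\Yv)\le P_{S\setminus\{i\}}(\Yv)$, and \eqref{eq:del} gives
\[
\PP[\Shat=S\text{ and a hidden item exists}]\le\frac k{p-k+1}\to0.
\]

{\bf A hidden item exists.} A test is positive and private to a given defective with probability $a=(1-\rho)q(1-q)^{k-1}$. So the number $V$ of hidden items has mean
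\[
\EE[V]=k(1-a)^n=p^{\theta-(1-\rho)c+o(1)}\to\infty.
\]
No test is private to two defectives, so two given defectives are both hidden with probability $(1-2a)^n\le(1-a)^{2n}$. Hence $\mathrm{Var}(V)\le\EE[V]$, and Chebyshev's inequality gives $\PP[V=0]\le1/\EE[V]\to0$.

It follows that $\pe\to1$. Substituting $c=\theta/(1-\rho)$ into \eqref{eq:scale}, using $\nu e^{-\nu}\le1/e$, and including the capacity bound gives $\overline R^{\mathrm Z}$. \hfill$\square$

\section{Conclusion}

Both theorems of \cite{SJ} follow from a counting inequality and a generating function bound, each applied to one item at a time. We have not treated the supplementary bounds in the appendices of \cite{SJ}, such as those for two-sided noise. Lemma~\ref{lem:count} uses nothing about the design or the channel, so it may also shorten the converses in \cite{CS,CO}.

\appendices

\section{The Constants in Theorem \ref{thm:RZ}}\label{app:RZ}

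The function $\varphi(x)=x-1-\log x$ is increasing on $[1,\infty)$. The definition of $\kappa$ says that $\kappa>1$ and $\varphi(\kappa)=\frac{\theta}{1-\theta}\log\frac1\rho=\theta/b$. Since $\log(1/\rho)=(1-\theta)/b$, we get $\varphi(1/\rho)-\varphi(\kappa)=\frac{1-\rho}\rho-\frac1b$. Therefore
\[
\kappa\le\frac1\rho\iff b\ge\frac\rho{1-\rho}\iff\theta\le\tc,
\]
which gives the inequalities in \eqref{eq:const}. For $\theta\le\tc$, the three expressions equated in \eqref{eq:const} all equal $b(\kappa-1)$, because $\theta=b\varphi(\kappa)=1+b\log\rho$. For $\theta\ge\tc$, they all equal $1$.

Next let $\kappa_0=\frac{-\log\rho}{1-\rho}\in(1,1/\rho)$, so that $\frac{1-\theta}{1-\rho}=b\kappa_0$ and $t=-\varphi(\kappa_0)$. Then
\[
\kappa\le\kappa_0\iff\frac\theta{1-\theta}\log\frac1\rho\le-t\iff\theta\le\topt.
\]
Hence $\topt<\tc$, and the maximum in \eqref{eq:RZcond} is $b\kappa_0$ for $\theta\le\topt$ and $b\kappa$ for $\topt\le\theta\le\tc$. For $\theta\ge\tc$ it is $1/(1-\rho)$, since $1-\theta<1$.

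\section{The Constant in Theorem \ref{thm:Z}}\label{app:Z}

Since $D_{1+s}(x)=D_1(x)+s-xL$, equation \eqref{eq:cross} reads $(2\theta-1)D_1(x)=\theta(xL-s)$. If $\theta=\frac12$, then $x=s/L$, and $D_1(x)/s$ is the second line of \eqref{eq:h}.

Otherwise $D_1(x)=r(xL-s)$. Write $x=e^{1+y}(1+s)^r$. This equation becomes $xy=-(1+rs)$, that is,
\[
ye^y=-\frac{1+rs}{e(1+s)^r}.
\]
We have $y=\log x-1-rL$ with $0<\log x<L$. If $\theta<\frac12$ then $r<0$ and $y>-1$, while if $\theta>\frac12$ then $r>1$ and $y<-1$. So $\lambda$ is well defined and equals $y$, whence $\rho x=\alpha^*(\theta)$. Thus $D_1(x)/s=r(xL/s-1)$ is the first line of \eqref{eq:h}.

\section{The Capacity Bound}\label{app:cap}

We follow the argument of \cite{SC}. With the outputs suitably ordered, the two rows of either channel are $(1,0)$ and $(\rho,1-\rho)$. Let $A=(1-\rho)\rho^{\rho/(1-\rho)}$ and $Q_0=\big(\frac1{1+A},\frac A{1+A}\big)$. Each row has relative entropy $\log_2(1+A)=\CZ(\rho)$ bits with respect to $Q_0$. Given $(\Xv,S)$, the quantity $\log_2\big(P_S(\Yv)/Q_0^n(\Yv)\big)$ is therefore a sum of $n$ independent bounded terms of mean $\CZ(\rho)$.

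Fix $\epsilon>0$ and take $Q=2^{n(\CZ(\rho)+\epsilon)}Q_0^n$. Chebyshev's inequality gives $P_S(\Yv)\le Q(\Yv)$ with probability tending to one. By \eqref{eq:count}, $1-\pe\le2^{n(\CZ(\rho)+\epsilon-R)}+o(1)$, which vanishes for small $\epsilon$ when $\liminf R>\CZ(\rho)$.

\begin{thebibliography}{16}

\bibitem{Dor} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, no.~4, pp.~436--440, 1943.

\bibitem{AJS} M.~Aldridge, O.~Johnson, and J.~Scarlett, ``Group testing: An information theory perspective,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~15, no.~3--4, pp.~196--392, 2019.

\bibitem{SJ} J.~Scarlett and O.~Johnson, ``Noisy non-adaptive group testing: A (near-)definite defectives approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6, 2020. arXiv:1808.09143.

\bibitem{ABJ} M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~6, pp.~3671--3687, 2014.

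\bibitem{Chan} C.~L. Chan, P.~H. Che, S.~Jaggi, and V.~Saligrama, ``Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms,'' in \emph{Proc. Allerton Conf.}, 2011, pp.~1832--1839.

\bibitem{GJLR} O.~Gebhard, O.~Johnson, P.~Loick, and M.~Rolvien, ``Improved bounds for noisy group testing with constant tests per item,'' arXiv:2007.01376.

\bibitem{CS} J.~Chen and J.~Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' arXiv:2401.04884.

\bibitem{CO} A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, and O.~Scheftelowitsch, ``Noisy group testing via spatial coupling,'' arXiv:2402.02895.

\bibitem{VH} S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.

\bibitem{HN} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, pp.~1753--1768, 2003.

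\bibitem{Joh} O.~Johnson, ``Strong converses for group testing in the finite blocklength regime,'' arXiv:1509.06188.

\bibitem{SC} J.~Scarlett and V.~Cevher, ``Converse bounds for noisy group testing with arbitrary measurement matrices,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2016. arXiv:1602.00875.

\bibitem{BJA} L.~Baldassini, O.~Johnson, and M.~Aldridge, ``The capacity of adaptive group testing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013, pp.~2676--2680.

\bibitem{Ald} M.~Aldridge, ``The capacity of Bernoulli nonadaptive group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, pp.~7142--7148, 2017.

\bibitem{Sca} J.~Scarlett, ``Noisy adaptive group testing: Bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3646--3661, 2019.

\bibitem{HKSZ} L.~Hintze, L.~Krieg, O.~Scheftelowitsch, and H.~Zhu, ``Noisy linear group testing: Exact thresholds and efficient algorithms,'' arXiv:2411.03839.

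\end{thebibliography}

\end{document}
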